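# How Wide Must A Finite Probability Algebra Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiang, Beddoes and Poole found that finite totally ordered probability algebras reason badly, and blamed finiteness rather than the total order. In this paper their algebraic axioms are kept and the order is allowed to be partial. We show that the least width of a finite algebra in which some closed set of values imitates real product and complement to within $\varepsilon$ is $\Theta(1/\varepsilon)$, and that the least size is $\Theta(1/\varepsilon^2)$. The algebras attaining these bounds also perform Bayes theorem and reasoning by cases with arbitrarily small error, provided that inputs are rounded away from 0 and 1, the evidence has probability bounded away from 0, and each division returns its greatest solution. All values met in such an inference are comparable. If division returns the whole range of solutions, an obstacle remains in every finite algebra: a prior of at most $s(1-s)$ never yields a posterior range lying strictly above $1-s(1-s)$.

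## 1 Introduction

A system that reasons with finitely many degrees of belief needs a product, a complement and a way to divide. Starting from the probabilistic logic of [Aleliunas 88], Xiang, Beddoes and Poole [Xiang 89] listed ten conditions on these operations and classified the finite chains that satisfy them. In each such chain, division either ignores its denominator or produces ambiguous answers. They judged that the total order was not responsible, and conjectured that no finite setting supports useful uncertainty management.

Their analysis covers only chains, so it leaves three questions open.

**Q1** Can a finite algebra obeying the same conditions be accurate if its order is partial?

**Q2** If so, how many values does it need, and how many of them must be mutually incomparable?

**Q3** Which defects are present in every finite algebra?

We answer Q1 with algebras whose values are intervals. If each division returns its greatest solution, they reproduce any given finite collection of real calculations exactly (Theorem 1). A single such algebra applies both inference rules with small error to all inputs bounded away from 0 and 1, and the values it meets lie on one chain (Theorem 3). Competing diagnoses can therefore still be ranked.

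For Q2 we obtain bounds that match up to constant factors. Precision $\varepsilon$ for product and complement costs width $\Theta(1/\varepsilon)$ and size $\Theta(1/\varepsilon^2)$ (Theorems 2 and 5). In particular no chain, however long, has precision better than $1/60$. So the total order is an obstacle in its own right.

For Q3 we show that two features of the construction are forced. If all solutions of a division are kept, as in [Xiang 89], Bayes theorem cannot confirm an improbable hypothesis (Theorem 6). Also, a set of values with precision $1/100$ is never closed under division, whichever solutions are chosen (Theorem 7).

The products classified in [Xiang 89] reappear among the divisible finite t-norms of [Mayor 93], and logics that combine such products with an involution are studied in [Esteva 00]. Our notion of precision is adapted from [Glebsky 07], where it is proved that finite rings cannot approximate the real field. Theorem 7 is an analogue for structures without addition. A conflict between exact products and exact probabilistic sums on finitely generated sets of reals is noted in [Urenda 19]. We know of no earlier bound, and no earlier construction, for the accuracy of finite partially ordered probability algebras.

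Throughout, "probability algebra" refers to the algebraic conditions of [Xiang 89]. Aleliunas's full theory also postulates a rich family of belief functions. We do not claim that our algebras carry such a family.

## 2 Finite partially ordered probability algebras

### 2.1 Algebras and scales

**Definition 1** *A **finite probability algebra** (FPA) is a finite partially ordered set $P$, with least element 0 and greatest element 1, together with operations $*$ and $i[\cdot]$ such that:*

- *(A1) $*$ is commutative, associative and order preserving, and $p*1=p$;*
- *(A2) $p*q=0$ only if $p=0$ or $q=0$;*
- *(A3) if $p\le q$, then $p=r*q$ for some $r$, called a **solution**;*
- *(A4) $i$ reverses the order, and $i[i[p]]=p$.*

By (A1), $p*q$ lies below both $p$ and $q$. Thus these are the ten conditions of [Xiang 89, Proposition 1], without the assumption that the order is total.

For $p\le q$, the set of all solutions is the *range* $p/q$. Its greatest member, if there is one, is written $p\oslash q$. The *width* of $P$ is the largest number of pairwise incomparable elements.

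**Definition 2** *Let $\varepsilon>0$. An **$\varepsilon$-scale** in $P$ is a subset $D$ that contains 0 and 1 and is closed under $*$ and $i$, together with an order preserving map $v:D\to[0,1]$ such that:*

- *(S1) every number in $[0,1]$ is within $\varepsilon$ of some $v(p)$;*
- *(S2) $v(i[p])=1-v(p)$ for all $p\in D$;*
- *(S3) $|v(p*q)-v(p)v(q)|\le\varepsilon$ for all $p,q\in D$.*

*The scale is **linear** if $D$ is totally ordered.*

Exactness in (S2) is only a convenience. If (S2) holds to within $\varepsilon$, replacing $v(p)$ by $(v(p)+1-v(i[p]))/2$ gives a $3\varepsilon$-scale.

### 2.2 Interval algebras

Choose real numbers $1=\gamma_0>\gamma_1>\dots>\gamma_N>0$, and call $C=\{\gamma_0,\dots,\gamma_N,0\}$ a *grid*. Define

$$\gamma_j\circ\gamma_k=\gamma_{\min(j+k,N)},\qquad 0\circ u=u\circ0=0.$$

This is the product of the chain $M_{N+2,3}$ of [Xiang 89]. Let $C'=\{1-u:u\in C\}$. For $x\in[0,1]$, let $\lceil x\rceil$ be the least member of $C$ that is at least $x$, and let $\lfloor x\rfloor$ be the greatest member of $C'$ that is at most $x$.

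The *interval algebra* of $C$ is

$$I(C)=\{(l,u)\in C'\times C:\ l\le u\},$$

ordered coordinatewise, with

$$(l,u)*(l',u')=\big(\min(l,\,l',\,\lfloor u\circ u'\rfloor),\ u\circ u'\big),\qquad i[(l,u)]=(1-u,\,1-l).$$

A real number $x$ is represented by $\hat x=(\lfloor x\rfloor,\lceil x\rceil)$. The map $x\mapsto\hat x$ preserves order. Since $\lfloor1-x\rfloor=1-\lceil x\rceil$, we have $i[\hat x]=\widehat{1-x}$.

This order and this inverse are standard for interval-valued fuzzy sets [Deschrijver 05]. What matters here is that the two endpoints lie on different grids and are combined by different rules.

**Proposition 1** *$I(C)$ is an FPA in which every range has a greatest member. Its width is the number of indices $j$ with $\gamma_j\ge1/2$. If $z=\gamma_j\le y\le1$ and $\lceil y\rceil=\gamma_k$, then $\hat z\oslash\hat y=\widehat{\gamma_{j-k}}$.*

Proof:

The product is closed on $I(C)$, commutative and order preserving. The element $(1,1)$ is its identity, because $l\le\lfloor u\rfloor$ for every $(l,u)\in I(C)$. Both bracketings of a triple product equal

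$$\big(\min(l,l',l'',\lfloor u\circ u'\circ u''\rfloor),\ u\circ u'\circ u''\big).$$

This gives (A1). Condition (A2) holds because it holds for $\circ$, and $u=0$ forces $l=0$. Condition (A4) is immediate.

Let $(l,u)\le(l',u')$. The equation $t\circ u'=u$ has a solution in $C$. Let $t$ be the greatest one, so that $t\ge u\ge l$. Put $\lambda=\min(l',\lfloor u\rfloor)\ge l$. An element $(l'',u'')$ belongs to $(l,u)/(l',u')$ exactly when

$$u''\circ u'=u\quad\text{and}\quad\min(l'',\lambda)=l.$$

If $\lambda>l$, the greatest such element is $(l,t)$. If $\lambda=l$, it is $(\lfloor t\rfloor,t)=\hat t$. This proves (A3). For $\hat z/\hat y$ we have $l=\lfloor u\rfloor$, so the second case applies, with $t=\gamma_{j-k}$.

Every element other than 0 and 1 has the form $(1-\gamma_k,\gamma_j)$ with $\gamma_j+\gamma_k\ge1$. Two of them are incomparable exactly when both indices of one exceed the corresponding indices of the other. Among $w\ge2$ pairwise incomparable elements, one therefore has $j,k\ge w-1$, and so $\gamma_{w-1}\ge1/2$. Conversely, the elements $(1-\gamma_j,\gamma_j)$ with $\gamma_j\ge1/2$ are pairwise incomparable. □

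### 2.3 Exact representation

The first choice of grid fits a calculation that is given in advance. It uses the familiar device of replacing logarithms by integers. Finite embeddability for the product and its residual, without the inverse, is known [Blok 00]. The second coordinate is what accommodates the inverse.

**Theorem 1** *For every finite $S\subset[0,1]$ there is a grid $C$ such that $x\mapsto\hat x$ is strictly increasing on $S$, $i[\hat x]=\widehat{1-x}$, and, whenever $x,y,xy\in S$,*

$$\hat x*\hat y=\widehat{xy},\qquad \widehat{xy}\oslash\hat y=\hat x\quad(\text{the latter for } y\ne0).$$

Proof:

Enlarge $S$ so that it contains $0,1/2,1$ and is closed under $x\mapsto1-x$. By Dirichlet's theorem on simultaneous approximation, there are arbitrarily large integers $Q$ such that $Q\ln(1/x)$ is within $1/4$ of an integer $L(x)$ for every nonzero $x\in S$. We have $L(1)=0$, and for large $Q$ the function $L$ is strictly decreasing. If $x,y,xy$ are nonzero members of $S$, the integer $L(xy)-L(x)-L(y)$ has absolute value at most $3/4$, so it is 0.

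Put $N=\max L$ and $\gamma_{L(x)}=x$, and fill in the other $\gamma_j$ in decreasing order. Then $S\subseteq C\cap C'$, so $\hat x=(x,x)$ on $S$. Also $x\circ y=xy$ whenever $x,y,xy\in S$, which gives the product formula. The division formula follows from Proposition 1 if $x\neq0$, and from (A2) if $x=0$. □

### 2.4 Uniform precision

The second choice of grid serves all inputs at once. For $N\ge2$, let $\theta\in(0,1)$ solve $\theta^N=1-\theta$, and put

$$\delta=1-\theta,\qquad \gamma_j=\theta^j,\qquad U=[\delta,1-\delta].$$

Call the resulting interval algebra $G_N$. As $N$ grows, $\theta$ increases to 1, and $\delta<0.39$ throughout. For $x\in U$,

$$\theta\lceil x\rceil<x\le\lceil x\rceil\le\theta,\qquad\text{and hence}\qquad\lceil x\rceil-x\le\delta.\tag{1}$$

For $x,y\in U$ write

$$x\odot y=\lceil x\rceil\circ\lceil y\rceil=\max(\lceil x\rceil\lceil y\rceil,\ \delta)\ \in\ C\cap U.$$

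**Lemma 1** *Let $x,y\in U$.*

*(a) $xy\le x\odot y\le xy+2\delta$. Moreover $x\odot y\le x$, with equality only if $x=\delta$.*

*(b) $\hat x*\hat y=\widehat{x\odot y}$.*

*(c) If $z\in C\cap U$ and $z<y$, then $t=z/\lceil y\rceil$ lies in $U$, and $\hat z\oslash\hat y=\hat t$.*

Proof:

By (1), $0\le\lceil x\rceil\lceil y\rceil-xy\le2\delta$ and $\lceil x\rceil\lceil y\rceil\le\theta\lceil x\rceil<x$. This gives (a). Hence $\lfloor x\odot y\rfloor\le\min(\lfloor x\rfloor,\lfloor y\rfloor)$, which gives (b). Part (c) is Proposition 1 with $k<j\le N$. □

**Theorem 2** *$G_N$ has width at most $2/\delta$ and size at most $3/\delta^2$. The set $D=\{\hat x:x\in U\}\cup\{0,1\}$, with $v(l,u)=(l+u)/2$, is a linear $4\delta$-scale. Consequently, for $0<\varepsilon\le1$, some FPA of width at most $16/\varepsilon$ and size at most $192/\varepsilon^2$ has a linear $\varepsilon$-scale.*

Proof:

$D$ is a chain. It is closed under $i$, and under $*$ by Lemma 1(b). Condition (S2) is immediate. By (1), applied to $x$ and to $1-x$, we have $|v(\hat x)-x|\le\delta/2$ on $U$, which gives (S1). Products with 0 or 1 are exact, and Lemma 1(a) gives

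$$|v(\hat x*\hat y)-v(\hat x)v(\hat y)|\le\delta/2+2\delta+\delta<4\delta.$$

Since $\ln(1/\theta)\ge\delta$, Proposition 1 bounds the width by $1+(\ln2)/\delta\le2/\delta$.

Apart from 0 and 1, the elements correspond to pairs $0\le j,k\le N$ with $\theta^j+\theta^k\ge1$. There are $2N+1$ pairs with $jk=0$. For each other pair, the square $[j-1,j]\times[k-1,k]$ lies in the region $\{x,y\ge0:\theta^x+\theta^y\ge1\}$. The area of this region is

$$\frac1{\ln^2(1/\theta)}\int_0^\infty-\ln(1-\exp(-x))\,dx\le\frac{\pi^2}{6\delta^2}.$$

Also $N\le\delta^{-1}\ln(1/\delta)\le0.37/\delta^2$ and $3\le0.46/\delta^2$. Hence $|G_N|\le\pi^2/(6\delta^2)+2N+3\le3/\delta^2$.

Finally, write $\theta_N,\delta_N$ for the parameters of $G_N$, and take the least $N$ with $4\delta_N\le\varepsilon$. Then $N\ge3$, because $4\delta_2>1$. Moreover

$$\delta_N=\theta_N^N\ge\theta_{N-1}^N\ge\delta_{N-1}/2>\varepsilon/8.$$

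This gives the last assertion. □

## 3 Bayes theorem and reasoning by cases

Let $a,b,c$ stand for $p(E|H)$, $p(H)$ and $p(E|\overline H)$. We take the two rules of [Xiang 89, Section 3], list the case $H$ first, and select greatest solutions:

$$f_1=i[a*b],\qquad f_2=i\big[(c*i[b])\oslash f_1\big],$$

$$\mathrm{Cases}(a,b,c)=i[f_1*f_2],\qquad\mathrm{Bayes}(a,b,c)=(a*b)\oslash\mathrm{Cases}(a,b,c).$$

Over the reals these are $p(E)$ and $p(H|E)$. In both divisions the numerator is a product. By Lemma 1, a product lands on the grid, and such a numerator can be divided without leaving the chain $D$.

**Theorem 3** *Let $a,b,c\in U$ and $p=ab+c(1-b)$. When the two rules are applied to $\hat a,\hat b,\hat c$ in $G_N$, every intermediate value lies in $D$. The results are $\mathrm{Cases}(\hat a,\hat b,\hat c)=\hat r$ and $\mathrm{Bayes}(\hat a,\hat b,\hat c)=\hat\beta$ for some $r,\beta\in U$ with*

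$$|r-p|\le4\delta,\qquad\left|\beta-\frac{ab}p\right|\le\frac{5\delta}p.$$

Proof:

Put $x=a\odot b$, $y=c\odot(1-b)$ and $g=1-x$, so that $f_1=\hat g$. By Lemma 1(a), $x\le b$ and $y\le1-b$. Equality in both would require $b=\delta=1-b$, which is impossible. So $y<g$.

By Lemma 1(c), $f_2=\widehat{1-t}$, where $t=y/\lceil g\rceil\in U$. By (1), $y-\delta\le gt\le y$. The first rule returns $\hat r$, where $r=1-\big(g\odot(1-t)\big)\in U$. Since $1-g(1-t)=x+gt$, Lemma 1(a) gives $x+y-3\delta\le r\le x+y$. It also gives $p\le x+y\le p+4\delta$. Therefore

$$p-3\delta\le r\le p+4\delta.$$

Next, $x\le\theta^2<\theta$, so $g>\delta$. Hence $g\odot(1-t)<g$, that is, $x<r$. By Lemma 1(c), the second rule returns $\hat\beta$, where $\beta=x/\lceil r\rceil\in U$. Now

$$\beta p-ab=(x-ab)+\beta(p-\lceil r\rceil).$$

The first term lies in $[0,2\delta]$ and the second in $[-5\delta,3\delta]$. □

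The outputs have the same form as the inputs, so the rules can be iterated.

**Corollary 1** *Consider a Bayesian network on $n$ binary variables, and events $H,E$ with $p(E)>0$. Round the table entries to the nearest points of $U$. Using only the two rules, and staying within $D$, one can compute a value $\hat\beta\in G_N$ with*

$$|\beta-p(H|E)|\le(5n+11)\,\delta/p(E).$$

Proof:

Order the variables so that parents come first. To evaluate an event, reason by cases on each variable in turn. At a complete assignment the answer is 0 or 1, and we use $\delta$ or $1-\delta$ instead.

Each step back towards the root approximates a convex combination of two earlier answers. It increases the error by at most $\delta$ for the rounded table entry and $4\delta$ for the rule. We thus obtain $\hat a$ and $\hat c$, with $a,c\in U$ within $(5n+1)\delta$ of $p(H\&E)$ and $p(\overline H\&E)$ respectively.

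Apply Bayes to $\hat a,\widehat{1/2},\hat c$. Theorem 3 gives $|\beta c-(1-\beta)a|\le10\delta$. Replacing $a$ and $c$ by the exact values changes the left side by at most $(5n+1)\delta$, and turns it into $|\beta p(E)-p(H\&E)|$. □

The corollary concerns accuracy only, since this evaluation enumerates all assignments.

## 4 Limits of finite probability algebras

In this section $P$ is an arbitrary FPA. For $a\le b$, let $h(a,b)$ be the number of steps in a longest chain from $a$ to $b$. Then $h(a,b)=h(i[b],i[a])$, and $h(a,c)\ge h(a,b)+h(b,c)$ whenever $a\le b\le c$. We say that $r$ *fixes* $x$ if $x*r=x$.

### 4.1 Why a second dimension appears

Over the reals, the map $x\mapsto1-sx$ can send an interval injectively into a smaller one. In a finite algebra such a map must collapse some steps of a longest chain. We shall collect the collapsed steps and show that they form a second direction in $P$.

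**Lemma 2** *(a) If $r$ fixes $x$, it fixes every $y\le x$.*

*(b) For each $m$ there is an idempotent $e\ge m$ such that $r$ fixes $m$ exactly when $r\ge e$.*

*(c) Let $x_0>x_1>\dots>x_k$, with $x_j=x_{j-1}*r_j$. Start from any $x\ge x_0$, and multiply in turn by the members of any subsequence of $r_1,\dots,r_k$. Then every multiplication strictly lowers the value, and the final value is at least $x_k$.*

Proof:

(a) By (A3), $y=x*z$ for some $z$. Then $y*r=x*r*z=y$.

(b) The elements fixing $m$ are closed under products, so the product $e$ of all of them is the least one. As $e*e$ also fixes $m$, we have $e*e=e$. Also $m=m*e\le e$. If $r\ge e$, then $m\ge m*r\ge m*e=m$.

(c) Omitting factors cannot lower a product. So the final value is at least $x_k$, and the value just before $r_j$ is applied is at least $x_{j-1}$. If $r_j$ fixed that value, it would fix $x_{j-1}$ by (a), which is false. □

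Given $m$, let $\kappa_m(y)$ be the greatest $t\ge0$ for which there are $r_1,\dots,r_t$, each fixing $m$, with

$$y>y*r_1>y*r_1*r_2>\dots>y*r_1*\dots*r_t.$$

**Lemma 3** *The function $\kappa_m$ preserves order. For $0\le t\le\kappa_m(y)$ there is $y'$ with $m*y'=m*y$ and $\kappa_m(y')=t$.*

Proof:

The first assertion follows from Lemma 2(c). For the second, take a longest sequence for $y$, and let $y'$ be the value reached when $t$ steps remain. Those steps show $\kappa_m(y')\ge t$, and a larger value would give a longer sequence for $y$. Since each factor fixes $m$, we have $m*y'=m*y$. □

**Lemma 4** *Let $m=s*a$ and $b=i[m]$. Suppose that $a\le b$ and $s*b\le i[a]$. Then*

$$\kappa_m(b)\ge h(s*b,\ i[a]).$$

*Both suppositions hold when $a=i[s]$.*

Proof:

Take a longest chain $b=x_0>\dots>x_k=a$, and write $x_j=x_{j-1}*r_j$ by (A3). Since $m\le s*b\le i[a]$,

$$k=h(a,b)=h(m,i[a])\ge h(m,s*b)+h(s*b,i[a]).$$

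The values $s*x_j$ descend from $s*b$ to $m$, so at most $h(m,s*b)$ of their steps are strict. Thus, for at least $h(s*b,i[a])$ indices $j$, the element $r_j$ fixes $s*x_{j-1}$. Each such $r_j$ fixes $m$, by Lemma 2(a). Applying Lemma 2(c) to this subsequence gives the inequality.

If $a=i[s]$, then $m\le s$ gives $a\le b$, and $s*b\le s=i[a]$. □

**Theorem 4** *Let $s\in P$ and $m=s*i[s]$. Suppose that $i[m]\le x_1<\dots<x_k$ and that the products $m*x_j$ are distinct. Then $P$ has width at least $k$ and size at least $k^2$.*

Proof:

Put $b=i[m]$. Since $m*x_j=i[s]*(s*x_j)$, the values $s*x_j$ are distinct. They form a chain between $s*b$ and $s$. By Lemma 4, $\kappa_m(b)\ge k-1$, and hence $\kappa_m(x_j)\ge k-1$ for every $j$.

By Lemma 3, for $1\le j\le k$ and $0\le t\le k-1$ there is an element $y_{j,t}$ with

$$m*y_{j,t}=m*x_j,\qquad\kappa_m(y_{j,t})=t.$$

These $k^2$ elements are distinct. Along the list $y_{1,k-1},y_{2,k-2},\dots,y_{k,0}$, the function $y\mapsto m*y$ strictly increases and $\kappa_m$ strictly decreases. Both functions preserve order, so the listed elements are pairwise incomparable. □

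**Corollary 2** *In every totally ordered FPA, $m=s*i[s]$ implies $m*i[m]=m$.*

Proof:

Otherwise Theorem 4 applies with $x_1=i[m]$ and $x_2=1$. □

For a fair coin, the real values of the two sides are $3/16$ and $1/4$. No division occurs, so no treatment of ambiguity can correct this error. In particular, Theorem 1 has no counterpart for chains.

The width bound of Theorem 4 is attained for every $k\ge2$. Take $N=3k-3$, $\gamma_{k-1}=2/3$, and $\gamma_k,\dots,\gamma_N\in(1/3,1/2)$. Then $I(C)$ has width $k$. For $s=(1/3,2/3)$ we get $m=(1/3,\gamma_{2k-2})$. The $k$ elements $(1-\gamma_{2k-2},\gamma_j)$, $0\le j<k$, form a chain with least member $i[m]$, and their products with $m$ are distinct.

### 4.2 The cost of precision

**Theorem 5** *An FPA with an $\varepsilon$-scale, linear or not, has width at least $1/(60\varepsilon)$ and size at least $1/(60\varepsilon)^2$.*

Proof:

We may assume $\varepsilon<1/60$. Choose $s\in D$ with $|v(s)-1/2|\le\varepsilon$, and put $m=s*i[s]$. Then

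$$\mu=v(m)\ge1/4-\varepsilon^2-\varepsilon>0.23.$$

Let $t_j=\mu-13(j-1)\varepsilon$, and let $k$ be the last index with $t_k\ge0$. Thus $k>\mu/(13\varepsilon)>1/(60\varepsilon)$.

We construct $m=y_1\ge y_2\ge\dots\ge y_k$ in $D$ with $|v(y_j)-t_j|\le2\varepsilon$. Given $y_j$ with $j<k$, we have $v(y_j)>t_{j+1}\ge0$. Choose $g\in D$ with $v(g)$ within $\varepsilon$ of $t_{j+1}/v(y_j)$, and put $y_{j+1}=y_j*g$. By (S3) this has the required property.

The elements $x_j=i[y_j]$ ascend from $i[m]$, and

$$|v(m*x_j)-\mu(1-t_j)|\le(1+2\mu)\varepsilon.$$

Consecutive numbers $\mu(1-t_j)$ differ by $13\mu\varepsilon$. This exceeds $2(1+2\mu)\varepsilon$, because $9\mu>2$. So the products $m*x_j$ are distinct, and Theorem 4 applies. □

Theorems 2 and 5 determine the least width and the least size up to constant factors.

The lower bound hardly depends on the details of Definition 2. Fix $m=s*i[s]$, code the inputs $y\in[0,1]$ by any order preserving map $\phi$ into $P$, and decode outputs in any manner. Suppose that the single expression $m*i[m*\phi(y)]$ always decodes to within $\varepsilon$ of $(1-y/4)/4$. These targets fill an interval of length $1/16$, so Theorem 4 applies with $k\ge1/(32\varepsilon)$.

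### 4.3 Can whole ranges be kept?

In Bayes theorem the numerator is at most the prior. The next result therefore limits the posterior range of every hypothesis with a small prior, whatever the evidence.

**Theorem 6** *Let $p\le q$ in an FPA.*

*(a) If $p\le m=s*i[s]$ for some $s$, then some $r\in p/q$ fails to satisfy $r>i[m]$.*

*(b) Suppose that $(D,v)$ is a linear $\varepsilon$-scale, and that $p\le d$ for some $d\in D$ with $v(d)\le1/2-2\sqrt\varepsilon$. Then some $r\in p/q$ fails to satisfy $r\ge i[d]$.*

Proof:

For any $m\ge p$, let $e$ be the idempotent of Lemma 2(b), and put $b=i[m]$. We use two observations.

First, $e$ fixes $p$, so $r*e$ is a solution whenever $r$ is. Thus $p/q$ has a member that is at most $e$.

Second, if $b\le e$, then $e$ fixes $b$ by Lemma 2(a), and so does every element above $e$. Thus $\kappa_m(b)\ge1$ implies $b\not\le e$.

(a) It suffices to exclude $e>b$. If $s*b<s$, Lemma 4 gives $\kappa_m(b)\ge1$, so $b\not\le e$. If $s*b=s$, then $b$ fixes $m$, so $b\ge e$.

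(b) The hypothesis implies $\varepsilon\le1/16$. Choose a member of $D$ with value within $\varepsilon$ of $1/2$, and let $a$ be the smaller of it and its inverse. Then $a\le i[a]$ and $\alpha=v(a)\in[1/2-\varepsilon,1/2]$. Choose $s\in D$ so that $\sigma=v(s)$ satisfies

$$2\sqrt\varepsilon+\varepsilon\le1-\sigma\le2\sqrt\varepsilon+3\varepsilon.$$

Put $m=s*a$ and $b=i[m]$. Then

$$v(m)\ge\sigma\alpha-\varepsilon\ge1/2-\sqrt\varepsilon-3.5\varepsilon>v(d).$$

By linearity, $p\le d<m$, and so $i[d]>b$. From $m\le a\le i[a]$ we get $a\le b$. Also $v(s*b)\le\sigma(1-\sigma\alpha)+2\varepsilon$, whence

$$v(i[a])-v(s*b)\ge(1-\sigma)\big(1-\alpha(1+\sigma)\big)-2\varepsilon\ge\tfrac12(1-\sigma)^2-2\varepsilon>0.$$

By linearity again, $s*b<i[a]$. Lemma 4 gives $\kappa_m(b)\ge1$, so $b\not\le e$. A solution that is at most $e$ therefore cannot be at least $i[d]$. □

Informally, part (a) says that a prior of at most one quarter never gives a posterior that is unambiguously above three quarters. The offending solution may be too small, or it may be incomparable with the threshold. Part (b) says that as the precision improves, both thresholds approach one half.

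### 4.4 Can the scale be closed under division?

The rules of Section 3 never visit the elements of $G_N$ outside $D$. Nevertheless, (A3) cannot be satisfied without such elements.

**Theorem 7** *If $D$ is a $1/100$-scale in an FPA, there are $p\le q$ in $D$ such that no member of $p/q$ lies in $D$. In particular, no FPA is a $1/100$-scale in itself.*

Proof:

Suppose otherwise. Then $D$ is itself an FPA, and we work inside it.

An idempotent $z$ satisfies $v(z)(1-v(z))\le0.01$, so $v(z)\le0.011$ or $v(z)\ge0.989$. Call it *high* in the second case. The element 1 is high, and by (S3) a product of two high idempotents is high. So there is a least high idempotent $e$. Call $r$ *active* if $r\not\ge e$. Lemma 2 gives two facts.

(i) If $v(x)>0.011$, no active element fixes $x$. Indeed, the least element fixing $x$ is an idempotent above $x$, and so is high.

(ii) If $x\le e$ and $x*r<x$, then $r$ is active. Indeed, $e$ fixes $x$, and so does every element above $e$.

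Take a longest list $r_1,\dots,r_k$ of active elements, with repetitions allowed, whose product has value at least $1/2$. The empty list qualifies. By (i), the partial products of a qualifying list strictly decrease, so a longest one exists. We shall construct a longer one.

Choose $s$ with $v(s)\in[0.39,0.41]$. Put $x_0=s*e$ and $x_j=x_{j-1}*r_j$. Then $0.375\le v(x_0)\le0.41$. Applying (S3) once, to $x_0$ and the product of the list, gives $\xi=v(x_k)\ge0.1775$. By (i), the $x_j$ strictly decrease. Hence the elements $y_j=i[x_j]$ satisfy $y_k>\dots>y_0$. Write $y_{j-1}=y_j*t_j$, and let $k'$ of the $t_j$ be inactive.

Let $A$ be the product of the $k-k'$ active $t_j$. Since $y_k*A\ge y_0$,

$$v(A)\ge\frac{0.59-0.01}{1-0.1775}>0.7.$$

By Lemma 2(c), the inactive $t_j$ give a chain of $k'$ strict steps from $y_k$ down to some $y\ge y_0$. Their product is at least $e$, so

$$v(y)\ge v(y_k*e)\ge v(y_k)-0.021.$$

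Applying $i$ gives a chain of $k'$ strict steps from $i[y]$ down to $x_k$. Here $i[y]\le x_0\le e$ and $v(i[y])\le\xi+0.021$. By (A3) and (ii), each of these steps is multiplication by an active element. The product $B$ of these $k'$ elements satisfies $i[y]*B=x_k$, so

$$v(B)\ge\frac{\xi-0.01}{\xi+0.021}>0.84.$$

Finally, choose $g$ with $v(g)\in[0.94,0.96]$. It is active, since $v(g)<v(e)$. Then $A*B*g$ is a product of $k+1$ active elements, and

$$v(A*B*g)\ge(0.7\cdot0.84-0.01)\cdot0.94-0.01>1/2.$$

This contradicts the choice of $k$. □

## 5 An example

In the smoke-alarm problem of [Xiang 89], real arithmetic gives, to two decimal places,

$$p(\mathit{fire}\,|\,\mathit{smoke})=0.48,\qquad p(\mathit{fire}\,|\,\mathit{alarm})=0.37,\qquad p(\mathit{fire}\,|\,\mathit{smoke}\,\&\,\mathit{alarm})=0.98.$$

None of the 32 chains tested there showed this accumulation of evidence unambiguously.

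Let $S$ consist of all numbers occurring in the real calculation, and take the algebra of Theorem 1. With greatest solutions, the three answers are the pairs $(x,x)$ for the three exact real answers $x$. They are comparable and correctly ordered.

The last step divides a numerator of about $0.330$ by a denominator of about $0.336$. Its whole range runs from about $(0.33,0.98)$ up to about $(0.98,0.98)$. Every solution has the correct second coordinate. The first coordinate of the least solution merely repeats the numerator, so this solution is incomparable with $p(\mathit{fire}\,|\,\mathit{alarm})$. The denominator-indifference described in [Xiang 89] thus survives in one coordinate, and selecting the greatest solution removes its effect.

## 6 Conclusion

Under the algebraic conditions of [Xiang 89], precision $\varepsilon$ requires width of order $1/\varepsilon$ and size of order $1/\varepsilon^2$. Interval algebras attain both bounds.

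The conjecture that finite algebras cannot be useful is informal, and its fate depends on how division is read. If a division returns all its solutions, no finite algebra can unambiguously confirm an improbable hypothesis, in the sense of Theorem 6. If it may return its greatest solution, finite algebras support inference of any prescribed accuracy with totally ordered results, for networks of bounded size and evidence of probability bounded away from 0. Totally ordered algebras cannot reach even the precision $1/60$ for product and complement.

We have not determined the best constants in Theorems 2, 5 and 7.
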